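# Linear systems need not be monotone to be insensitive to first-in first-out delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of positive and cone-invariant linear systems is unaffected by bounded time-varying delays. We show that no invariant cone is needed if the delays are first-in first-out (FIFO), that is, if $\dot\tau\le 1$. We consider linear networks whose undelayed part is stable. The impulse responses between the delayed links must be non-negative up to perturbations that are supported inside intervals of positivity and are small in a weighted frequency-domain norm. These perturbations may be arbitrarily large in $L^1$. Such a network is asymptotically stable under any given bounded heterogeneous FIFO delays if and only if it is asymptotically stable without delays. For a single loop around a stable plant, we characterize when the gain margin under FIFO delays equals the static one. The rate bound is sharp: some loops lose no gain margin for $\dot\tau\le1$, but lose an arbitrarily large factor for $\dot\tau\le\mu$, whatever $\mu>1$.

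## I. Introduction

Time-varying delays usually shrink the stability region of a feedback system. Positive linear systems are the best-known exception: if they are stable without delays, they are stable under all bounded delays [2], [3]. Feyzmahdavian, Charalambous and Johansson [1] proved the same for sub-homogeneous positive monotone systems with heterogeneous time-varying delays. Later work treats more general monotone systems [4], [5] and systems that preserve a cone other than the orthant [6], [7]. On this evidence, it was suggested in [7] that cone invariance may be the source of insensitivity to delays.

For *constant* delays, less is needed. In a scalar loop around a stable plant, it suffices that the frequency response peaks at frequency zero with a positive value. Cone invariance implies this property [9], but not conversely. The argument does not extend to time-varying delays. A delay with $\dot\tau\le\mu<1$ can have $L^p$ gain $(1-\mu)^{-1/p}$ (see [8], and [10] for delay-dependent bounds). The $L^p$ small-gain theorem therefore loses a factor for every finite $p$, and it gives nothing at $\mu=1$. For $p=\infty$ it recovers the static gain margin only if the impulse response does not change sign. To our knowledge, every existing result on exact insensitivity to fast time-varying delays rests on positivity of the system or of a comparison system.

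This paper shows that positivity is not needed when $t-\tau(t)$ is non-decreasing. Such delays describe links that deliver information in the order in which it was sent, although they may stall and skip ahead arbitrarily. They include all delays satisfying the customary assumption $\dot\tau<1$. We identify a class of sign-changing impulse responses, called *masked*, and prove three results.

1. A monotone signal never overshoots in a cascade of masked filters and FIFO delays, however long the cascade is.
2. A linear network with a stable undelayed part and masked impulse responses is insensitive to bounded heterogeneous FIFO delays in the two-sided sense of [1]: stability for one choice of delays is equivalent to stability for all.
3. A single loop around a stable plant retains its static gain margin under FIFO delays exactly when its cascades never overshoot. For any rate bound $\mu>1$, the margin is instead the reciprocal of the $L^1$ norm of the impulse response. The ratio of the two margins can be arbitrarily large.

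The smallness constant in the definition of a masked response is not optimized, and for nonlinear systems we obtain only a local result. The proofs use the $p$-variation of signals and Young's inequality [12].

Section II collects notation and two known inequalities, and Section III poses the problem. Section IV contains the results and examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Notation and Preliminaries

### A. Notation

We write $\mathbf 1$ for a vector of ones, $1_I$ for the indicator of a set $I$, and $\rho(\cdot)$ for the spectral radius. Convolution on $\mathbb R$ is denoted by $*$, and $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Concatenation of vectors is written as in $(0,z,1)$, and $\Delta z$ is the vector of successive differences of $z$.

The *$p$-variation* of a vector $z$ is
$$V_p(z)=\sup_{i_0<\dots<i_q}\Big(\sum_{j=1}^q|z_{i_j}-z_{i_{j-1}}|^p\Big)^{1/p},$$
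and that of a function is defined in the same way. It is a seminorm, and it does not increase when entries are deleted or repeated. If a vector is split into two parts that share one entry, then $V_p$ is subadditive and $V_p^p$ is superadditive.

Throughout, we fix $s\in(0,1)$ and put
$$r=\frac2{1+s}\in(1,2),\qquad V=V_2,\qquad |w|_r=V_r(0,w,0).$$

### B. Preliminaries

**Proposition 1** (Young [12]). *Let $Y=1+\sum_{j\ge1}j^{-1/r-1/2}$. For all $w\in\mathbb R^k$ and $F\in\mathbb R^{k+1}$,*
$$|w^\top\Delta F|\le Y\,|w|_r\,V(F).$$

**Proposition 2** (Sobolev and variation embeddings [13]). *There is a constant $C$, depending only on $r$, such that every continuous $v\in L^2(\mathbb R)$ satisfies*
$$\sup|v|+V_r(v|_{[0,1]})\le C\Big(\int(1+|\omega|)^{2/r}|\hat v(\omega)|^2d\omega\Big)^{1/2}.$$

## III. Problem Statement

Consider a linear system with $m$ delayed scalar links,
$$\dot x(t)=Ax(t)+\sum_{k=1}^m b_kc_k^\top x(t-\tau_k(t)),\qquad t\ge0,\tag{1}$$
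with a continuous initial function $\varphi$ on $[-\tau_{\max},0]$. The matrix $A$ is Hurwitz, and the delays are continuous with values in $[0,\tau_{\max}]$. The linear case of the heterogeneous model in [1] is obtained by using one link for each pair of coordinates.

**Definition 1.** A delay has *rate at most $\mu$* if $\tau(t')-\tau(t)\le\mu(t'-t)$ whenever $t<t'$. It is *FIFO* if it has rate at most $1$, or equivalently if $\theta(t)=t-\tau(t)$ is non-decreasing.

No bound is imposed on how fast a delay decreases. The impulse response from link $k$ to link $l$ is
$$g_{lk}(t)=c_l^\top e^{At}b_k\,1_{[0,\infty)}(t),$$
and $\Gamma=\big[\int g_{lk}\big]$ is the matrix of static gains.

If every $g_{lk}$ is non-negative, each passage through the system preserves both bounds and monotonicity of signals. Comparison proofs such as the one in [1] use these two properties. A single sign change destroys both: a monotone input then produces an oscillation, and a suitably timed oscillation produces an overshoot. A FIFO delay can retime the signal at every passage. We ask whether it can always combine the two effects to destabilize (1).

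## IV. Main Results

### A. Cascades

**Definition 2.** Let $\varepsilon>0$. An integrable function on $\mathbb R$ is *$\varepsilon$-masked* if it is a finite sum of non-negative functions and of functions
$$q\,1_{[t_0-L,\,t_0+L]}+\psi,$$
where $q,L>0$, the real integrable function $\psi$ vanishes outside $[t_0-L/4,\,t_0+L/4]$, and
$$|\hat\psi(\omega)|\le\varepsilon\,qL\,(1+L|\omega|)^{-s}\qquad\text{for all }\omega.\tag{2}$$

Our first result is the key to the others.

**Theorem 1.** *There is $\varepsilon_s>0$, depending only on $s$, with the following property. Let $g_1,\dots,g_N$ be $\varepsilon_s$-masked, and let $\theta_1,\dots,\theta_N:\mathbb R\to\mathbb R$ and $u_0:\mathbb R\to[0,1]$ be non-decreasing. Define*
$$u_j=g_j*(u_{j-1}\circ\theta_j),\qquad j=1,\dots,N.\tag{3}$$
*Then*
$$0\le u_N(t)\le\prod_{j=1}^N\int g_j\qquad\text{for all }t.\tag{4}$$

*Proof.* See Appendix B. ∎

From now on, *masked* means $\varepsilon_s$-masked. The constant does not depend on $N$, although each sign-changing stage, normalized to unit static gain, can amplify both the supremum norm and the total variation.

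**Remark 1.** Theorem 1 fails for $s=0$. Let $\psi(t)=\delta/(t-t_0)$ for $\delta'<|t-t_0|<L/4$, and $\psi=0$ elsewhere. Then $\sup|\hat\psi|=O(\delta)$ uniformly in $\delta'$, but the step response at $t_0$ tends to $-\infty$ as $\delta'\to0$.

### B. Networks with Heterogeneous FIFO Delays

**Theorem 2.** *Assume that $A$ is Hurwitz and that every $g_{lk}$ is masked. Then the following statements are equivalent.*

- *(a) $\rho(\Gamma)<1$.*
- *(b) System (1) without delays is asymptotically stable.*
- *(c) System (1) is asymptotically stable for some bounded FIFO delays.*
- *(d) For every $\tau_{\max}$ there are $C,\lambda>0$ such that $|x(t)|\le Ce^{-\lambda t}\sup|\varphi|$ for all $\varphi$ and all FIFO delays bounded by $\tau_{\max}$.*

*Proof.* See Appendix C. ∎

**Example 1.** Consider the third-order impulse response
$$g(t)=(1-\epsilon)e^{-t}-4e^{-2t}+4e^{-3t}=e^{-t}\big((1-2e^{-t})^2-\epsilon\big),$$
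which is negative near $t_0=\ln2$. Take $L=1/2$ and $q=\epsilon$. Let $\psi=\min(g-\epsilon,0)$ on $[t_0-L,t_0+L]$, and $\psi=0$ elsewhere. For small $\epsilon>0$ we have $g\ge q1_{[t_0-L,t_0+L]}+\psi$. Moreover, $\psi$ is supported within $O(\sqrt\epsilon)$ of $t_0$, with $\|\psi\|_1=O(\epsilon^{3/2})$ and $V_1(\psi)=O(\epsilon)$. Hence
$$|\hat\psi(\omega)|\le C\epsilon\min\big(\sqrt\epsilon,\,1/|\omega|\big),$$
so $g$ is masked for small $\epsilon$, and Theorem 2 applies.

No realization $g(t)=c^\top e^{At}b$ is cone-invariant. Indeed, suppose that $e^{At}$ and $bc^\top$ preserve a proper cone. Then, up to a common sign, $b$ lies in the cone and $c$ lies in its dual, which forces $g\ge0$.

**Example 2.** Couple copies of this system through a non-negative matrix $W$, so that agent $i$ has output $y_i$ and input $\sum_jW_{ij}y_j(t-\tau_{ij}(t))$. Every $g_{lk}$ is a non-negative multiple of $g$. Thus, for any bounded FIFO delays, the network is asymptotically stable if and only if $\rho(W)\int g<1$.

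**Corollary 1.** *Let $f$ be continuously differentiable, and let $x^\star$ be an equilibrium of*
$$\dot x(t)=f\big(x(t),\,c_1^\top x(t-\tau_1(t)),\dots,c_m^\top x(t-\tau_m(t))\big).$$
*Suppose that the linearization at $x^\star$ satisfies the assumptions of Theorem 2 and is asymptotically stable without delays. Then $x^\star$ is locally exponentially stable for all bounded FIFO delays.*

*Proof.* Time shifts of FIFO delays are FIFO. By Theorem 2(d), there is $P$ such that the linearization shrinks the norm of the state segment by a factor $4$ over every interval of length $P$. By Gronwall's inequality, the nonlinear system shrinks it by a factor $2$ near $x^\star$. ∎

### C. A Special Case: A Single Loop

Let $A$ be Hurwitz, and normalize $g(t)=c^\top e^{At}b\,1_{[0,\infty)}(t)$ by $\int g=1$. Consider
$$\dot x(t)=Ax(t)+\gamma\,bc^\top x(t-\tau(t)).\tag{5}$$
The *gain margin* $\gamma^\star(\mu)$ is the largest $\gamma_0$ such that (5) is asymptotically stable for all $\gamma\in[0,\gamma_0)$ and all bounded delays of rate at most $\mu$. At $\gamma=1$ there is a non-zero equilibrium, so $\gamma^\star(\mu)\le1$.

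**Theorem 3.** *For the loop (5), the following statements hold.*

- *(a) $\gamma^\star(1)=1$ if and only if (4) holds for every cascade (3) with $g_1=\dots=g_N=g$.*
- *(b) $\gamma^\star(\mu)=1/\|g\|_1$ for every $\mu>1$.*

*Proof.* See Appendix D. ∎

**Remark 2.** The lower bound in (b) is the $L^\infty$ small-gain theorem. The upper bound parallels the necessity of that theorem for general time-varying perturbations [11]. By (a), a step response that leaves $[0,1]$ by any amount destroys insensitivity. The negative part of $g$ must therefore have positive mass on both sides, as it does in Definition 2.

The last result shows that insensitive systems can be arbitrarily far from positive ones.

**Corollary 2.** *For every $Q>1$ there is a finite-dimensional loop (5) such that*
$$\gamma^\star(\mu)=1\ \text{ for }0\le\mu\le1,\qquad\gamma^\star(\mu)<1/Q\ \text{ for every }\mu>1.$$

*Proof.* Take $s=1/4$, $t_0=2$ and $q=L=1$. Let $\phi\ne0$ be smooth and supported in $[-1/4,1/4]$, and put $\psi(2+t)=D\phi(t)\cos(\lambda t^2)$. Van der Corput's lemma gives $|\hat\psi(\omega)|\le CD\lambda^{-1/2}$ for all $\omega$, and $|\hat\psi(\omega)|\le CD/|\omega|$ for $|\omega|\ge\lambda$. So for any fixed $D>0$, (2) holds for large $\lambda$, while $\|\psi\|_1\to\frac2\pi D\|\phi\|_1$.

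Fix a continuous $g_0\ge1_{[1,3]}$ with compact support in $(0,\infty)$. By the Weierstrass theorem, there is a polynomial $p$ such that $g(t)=e^{-t}p(e^{-t})$ satisfies
$$g_0+\psi\le g\le g_0+\psi+e^{-t}\quad\text{on }[0,\infty).$$
This $g$ is masked and has a realization with $A=\operatorname{diag}(-1,\dots,-n)$. Its integral is positive and bounded independently of $D$, so $\|g\|_1>Q\int g$ for large $D$. Normalize $g$ and apply Theorems 1 and 3. ∎

## V. Conclusions and Future Directions

For a single loop around a stable plant, a non-negative impulse response is necessary for retaining the static gain margin as soon as the delay may grow faster than time. Under FIFO delays it is not. Networks with a stable undelayed part and masked impulse responses then satisfy the same stability test as positive networks.

Several questions remain open. Our constant $\varepsilon_s$ is far too small for design purposes, and the criterion in Theorem 3(a) is not a finite test. The proof also uses linearity in an essential way, so it does not give a global nonlinear result like that of [1].

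## Appendix

### A. A Technical Lemma

Put $\delta=1/(8Y)$. Since $1-1/r<1/2$, we can fix an integer $M>2048$ such that
$$K=8M^{1-1/r}\quad\text{and}\quad\Lambda=48K\qquad\text{satisfy}\qquad2(\Lambda^2+2)\le M.$$
Let $\kappa=\delta/(16M)$ and $\eta=\kappa/(64\Lambda)$.

We use four kinds of linear operations on finite vectors. A *block* is a string $u=(u_0,\dots,u_l)$ of consecutive entries, with $l\ge1$.

- A *retiming* maps $z$ to $(z_{\theta(1)},\dots,z_{\theta(m)})$, where $\theta$ is non-decreasing.
- A *move* replaces a block $u$ by $\frac12(u_0+u_l)\mathbf 1+H\Delta u$. The matrix $H$ may have any number of rows, and must satisfy
$$|H\Delta v|_r\le\eta V(v),\qquad|H^\top\Delta F|_r\le\eta V(F)\qquad\text{for all }v,F.\tag{6}$$
- A *right insertion* replaces the last two entries $(x,x')$ by $\big(x,\ \frac12(x+x')\mathbf 1+(x'-x)w,\ x'\big)$, where $|w|_r\le\kappa$.
- A *right collapse* replaces a final block $u$ by the single entry $\frac12(u_0+u_l)+w^\top\Delta u$, where $|w|_r\le\kappa$.

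Left insertions and left collapses act in the same way at the beginning of the vector. An operation *keeps* the last entry if the last entry of its output is a copy of the last entry of its input, and similarly for the first entry.

A *history* is a finite composition of operations in which each right (left) insertion is preceded only by operations that keep the last (first) entry. Its *weight* is the number of operations that are not retimings. Histories have unit row sums. Their class is invariant under the reflection that reverses the order of the entries and replaces $z$ by $\mathbf 1-z$. Only retimings and moves are needed for Theorem 1. The other two operations serve to close the induction.

A *step* is a vector $(0,\dots,0,1,\dots,1)$ that contains both values. A vector $z\in\mathbb R^n$ is *$\lambda$-clean* if, for all $i$,
$$V(0,z_1,\dots,z_i)\le\lambda z_i,\qquad V(z_i,\dots,z_n,1)\le\lambda(1-z_i).$$
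The $\lambda$-clean vectors form a convex subset of $[0,1]^n$.

**Lemma 1.** *Every history maps every step to a $2$-clean vector.*

*Proof.* A *seed of size $k$* is a vector $(0,\frac12\mathbf 1+w,1)$ with $w\in\mathbb R^k$ and $|w|_r\le\delta$. We prove the following statement by lexicographic induction on $(N,k)$:

> $S(N,k)$: every history of weight at most $N$ maps every seed of size $k$ to a $\Lambda$-clean vector.

Fix $(N,k)$, and assume the statement for all smaller pairs. There are four steps, and the lemma for weight $N$ is obtained in Step iii).

**Step i) Duality.** For a matrix $T$ with unit row sums, let $T^\sharp F$ be the vector that has the same first entry as $F$ and satisfies $\Delta(T^\sharp F)=T^\top\Delta F$. Then $T^\sharp$ keeps both end entries, and $(ST)^\sharp=T^\sharp S^\sharp$. The vector of partial sums of a row of $T$, from $0$ to $1$, is the image of a step under $T^\sharp$. Direct computation gives the following.

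- The dual of a retiming is a retiming.
- The dual of a move duplicates the two ends of a block and applies the move with matrix $-H^\top$ to that block, leaving the outer copies in place.
- The dual of a right collapse with vector $w$ is the right insertion with vector $-w$.
- The dual of a right insertion with vector $w$ keeps the last entry and applies the right collapse with vector $-w$ to the remaining entries.

The same holds on the left.

Let $T=S_q\cdots S_1$ be a history, and let $S_p$ be its last right insertion, if there is one. Then $S_1,\dots,S_p$ keep the last entry, so their duals use the last entry only to copy it. We may therefore delete this entry just before applying $S_p^\sharp$. The duals of right insertions then become right collapses. All right insertions in the dual occur before the deletion, because none of $S_1,\dots,S_p$ is a right collapse. We treat the left end in the same way.

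Consequently, *the partial sums of a row of a history, possibly without the end values $0$ and $1$, are the image of a step under a history of the same weight.*

**Step ii) A family of intervals.** Choose disjoint closed intervals $J_1<\dots<J_M$ of length $1/(4M)$ in $[1/4,3/4]$. For each dyadic interval $I\subset[0,1]$ with $|I|\le1/4$, let $J_I$ be the concentric closed interval of length $|I|/M$. Go through the $J_I$ in order of decreasing length, and add each one that is disjoint from all intervals chosen so far. Call the resulting family $\mathcal J$.

For $a\in[0,1]$, we claim that
$$\sum_{J\in\mathcal J,\ J\cap[0,a]\ne\emptyset}|J|^2\le\frac{2a^2}M,\tag{7}$$
and that the same holds for $[1-a,1]$. The first $M$ intervals contribute only if $a\ge1/4$, and then at most $1/(16M)\le a^2/M$. If $J_I$ meets $[0,a]$, then $|I|\le4a$, and there are at most $5a/|I|$ such intervals of each length. Together they contribute at most $40a^2/M^2$. This proves (7).

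Next, let $0\le x<x'\le1$ and $d=x'-x$. Then some $J\in\mathcal J$ satisfies one of the following:

- (I) $J\subset(x,x')$ and $|J|\ge d/(8M)$;
- (II) $J$ contains $x$ or $x'$, and $|J\cap[x,x']|\ge d/32$.

To see this, take a dyadic $I\subset[x,x']$ with $d/8<|I|\le d/4$, and a member $J$ of $\mathcal J$ that meets $J_I$ and is at least as long. If $x=0$ or $x'=1$, then (7) and $M>2048$ exclude (II).

**Step iii) Propagation.** Call $z\in[0,1]^n$ *sorted* if $z_i\le z_j$ for all $i<j$, except possibly when both entries lie in the same member of $\mathcal J$. The entries in any $J=[\alpha,\beta]\in\mathcal J$ are then consecutive. If there are any, we form the *piece* of $z$ in $J$ as follows. Take these entries, prepend $\alpha$ if $z$ has an entry below $\alpha$, append $\beta$ if $z$ has an entry above $\beta$, and rescale $J$ to $[0,1]$.

A sorted vector is *good at stage $j$* if each of its pieces is the image of a seed under a history such that:

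- the weight is at most $j-1$, or the weight is at most $j$ and the seed has size less than $k$;
- if $\beta$ is appended ($\alpha$ is prepended), every operation of the history keeps the last (first) entry.

For $j\le N$, all these pieces are $\Lambda$-clean by the induction hypothesis.

*A vector that is good at a stage $j\le N$ is $2$-clean.* Write $z=\bar z+\tilde z$, where $\bar z_i=\alpha$ if $z_i\in[\alpha,\beta]\in\mathcal J$, and $\bar z_i=z_i$ otherwise. Then $\bar z$ is non-decreasing. On the entries in $J$, the vector $\tilde z$ has values in $[0,|J|]$ and $2$-variation at most $\Lambda|J|$. An increasing sequence of indices enters and leaves each piece at most once. So (7) gives
$$V(0,\tilde z_1,\dots,\tilde z_i)^2\le(\Lambda^2+2)\,\frac{2z_i^2}M\le z_i^2 .$$
Hence $V(0,z_1,\dots,z_i)\le2z_i$. The second inequality follows by reflection.

We now prove:

> $(*)$ If $z^0$ is good at stage $0$, begins with $0$ and ends with $1$, then every history of weight at most $N$ maps $z^0$ to a $2$-clean vector.

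By convexity, it suffices to show that the image of $z^0$ under each initial part of the history, of weight $j$, is a convex combination of vectors that are good at stage $j$. By linearity, we can apply the next operation to each vector $z$ of such a combination separately.

A retiming acts on each piece as a retiming. Added endpoints are kept or disappear, and none appears. So retimings preserve goodness. For any other operation, let $u$ be the block on which it acts, with first entry $x$ and last entry $x'$.

*Case 1: a move or collapse with $u$ inside one $J\in\mathcal J$.* Append the same operation to the history of that piece. For a right collapse, $z$ has no entry above $J$, so $u$ is also a final block of the piece; the left case is symmetric. By the induction hypothesis the new piece is $\Lambda$-clean, so the new entries lie in $J$. The result is good at stage $j+1$.

*Case 2: a move or collapse with $u$ not inside one member of $\mathcal J$.* Then $d=x'-x\ge0$, and
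$$V(u)\le\Lambda d.\tag{8}$$
Indeed, insert into $u$ the endpoints through which it enters and leaves pieces. The parts between pieces are monotone. By cleanness, each part in a piece has variation at most $\Lambda$ times its net increment. Subadditivity gives (8).

If $d=0$, the operation acts on $z$ as a retiming. For a collapse, Proposition 1 shows that the new entry is within $Y\kappa\Lambda d\le d/2$ of $\frac12(x+x')$. It lies in $[x,x']$, so the result is a convex combination of two retimings of $z$.

For a move, the new entries are $\frac12(x+x')\mathbf 1+v$, where $|v|_r\le\eta\Lambda d$ by (6) and (8). For any $c\in[x,x']$, write
$$\tfrac12(x+x')\mathbf 1+v=\tfrac12\,(c\mathbf 1+2v)+\tfrac12\,(x+x'-c)\mathbf 1.\tag{9}$$
Replacing $u$ by $(x+x'-c)\mathbf 1$ gives a convex combination of two retimings of $z$. It remains to choose $c$ so that replacing $u$ by $c\mathbf 1+2v$ gives a good vector. We use the alternative from Step ii).

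- In case (I), let $c$ be the centre of $J$. All old entries in $J$ belong to $u$ and are removed. Since $|2v|_r\le2\kappa d\le\delta|J|$, the new piece in $J$ is a seed, possibly with end entries deleted. Its history has weight $0$.
- In case (II), suppose that $x\in J=[\alpha,\beta]$; the other case is symmetric. Let $c=\frac12(x+\beta)$. Since $x'>\beta$, the piece in $J$ ends with the appended $\beta$, which has been kept throughout its history. Moreover,
$$|2v|_r\le64\eta\Lambda(\beta-x)=\kappa(\beta-x).$$
So the new piece arises by deleting the entries between $x$ and the appended $\beta$, making a right insertion, and deleting $x$ (and $\beta$, if no entry above $\beta$ remains). This extends its history by weight one.

In both cases the new entries lie in $J\cap[x,x']$, and all other pieces only lose entries. The result is good at stage $j+1$.

*Case 3: an insertion,* say on the right. All earlier operations have kept the last entry of $z^0$. Since good vectors have entries at most $1$, every vector with positive weight in the convex combination ends with $x'=1$. If $x=1$, the insertion acts as a retiming. Otherwise (I) holds. The new entries have the form (9) with $|v|_r\le\kappa d$, and the argument for (I) applies.

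This proves $(*)$. A step has no pieces, so it is good at stage $0$. The lemma therefore holds for weight at most $N$.

**Step iv) Proof of $S(N,k)$.** Let $T$ have weight at most $N$, and let $y=T(0,\frac12\mathbf 1+w,1)$ be the image of a seed of size $k$. For $v\in\mathbb R^k$, we abbreviate $T(0,v,0)$ to $Tv$. Fix a row $i$, and put $\|z\|=V(0,z_1,\dots,z_i)$.

Let $\sigma^0\ge\dots\ge\sigma^k$ be the steps in $\mathbb R^{k+2}$, and put $a=(T\sigma^0)_i$. The numbers $F_j=1-(T\sigma^j)_i$ are the partial sums of row $i$. By Steps i) and iii), the vector $F$ and all the vectors $T\sigma^j$ are $2$-clean. Hence
$$V(F_0,\dots,F_k,1)\le2a,\qquad0\le(T\sigma^j)_i\le2a,\qquad\|T\sigma^j\|\le4a.\tag{10}$$
Proposition 1 gives $|(Tw)_i|=|w^\top\Delta F|\le2Y\delta a=a/4$. Since $y=\frac12T\sigma^0+\frac12T\sigma^k+Tw$, we get
$$y_i\ge a/4,\qquad\|y\|\le4a+\|Tw\|.\tag{11}$$
It remains to bound $\|Tw\|$. If $k=1$, then (10) gives $\|Tw\|\le8\delta a$.

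If $k\ge2$, split $w$ greedily into maximal consecutive segments with $V_r^r\le\delta^r/M$. By superadditivity there are at most $M$ segments. If there is only one, split it in two, so that every segment has fewer than $k$ entries. Write $w=\bar w+\tilde w$, where on each segment $\bar w$ is constant and equal to the first entry of that segment. By Hölder's inequality,
$$V_1(0,\bar w,0)\le(M+1)^{1-1/r}\delta\le K/32.$$
Expanding $(0,\bar w,0)$ in steps and using (10), we obtain $|(T\bar w)_i|\le Ka/16$ and $\|T\bar w\|\le Ka/8$.

The restriction of $\tilde w/K$ to any segment has $|\cdot|_r\le2\delta M^{-1/r}/K=\delta/(4M)$. Let $\phi\in\mathbb R^{k+2}$ begin with $0$, end with $1$, and equal the centre of $J_l$ on the $l$th segment. Then
$$z^0=\phi+(0,\tilde w/K,0)$$
is sorted, and its pieces are seeds of size less than $k$. By $(*)$, $Tz^0$ is $2$-clean.

The vector $\phi$ is a convex combination of steps, so (10) gives $(T\phi)_i\le2a$ and $\|T\phi\|\le4a$. Therefore
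$$(Tz^0)_i\le2a+\frac{a/4+Ka/16}K\le3a,$$
and hence $\|Tz^0\|\le6a$. It follows that
$$\|T\tilde w\|\le K\big(\|Tz^0\|+\|T\phi\|\big)\le10Ka.$$

In both cases, (11) yields $\|y\|\le12Ka\le\Lambda y_i$. The second inequality of $\Lambda$-cleanness follows by reflection. This completes the induction. ∎

### B. Proof of Theorem 1

We write each filter as an average of retimings and moves. Here a *piecewise constant* function has finitely many pieces, and a piece may be a single point.

**Step i) A convolution estimate.** Let $\psi$ be integrable and supported in $[-1/4,1/4]$, with $\int\psi=0$ and $|\hat\psi(\omega)|\le(1+|\omega|)^{-s}$. We claim that, for piecewise constant $u$ and $0\le t_1\le\dots\le t_k\le1$,
$$\big|\big((\psi*u)(t_i)\big)_{i}\big|_r\le C_sV(u),\tag{12}$$
where $C_s$ depends only on $s$.

Assume $V(u)\le1$. Replacing $u$ by $(u-u(0))1_{[-1,2]}$ does not change $\psi*u$ on $[0,1]$. After this replacement, $\|u\|_2^2\le3$ and $V(u)\le3$. For $h>0$,
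$$\|u(\cdot+h)-u\|_2^2=\int_0^h\sum_j|u(t+jh+h)-u(t+jh)|^2dt\le9h.$$
By Plancherel's theorem, $\int_{1/h\le|\omega|\le2/h}|\hat u|^2\le Ch$. Summing over dyadic $h\le1$ bounds $\int(1+|\omega|)^{1-s}|\hat u|^2$, and hence also $\int(1+|\omega|)^{1+s}|\hat\psi\hat u|^2$. Since $1+s=2/r$, Proposition 2 gives (12).

We set $\varepsilon_s=\min\{1/4,\ \eta/(12C_s)\}$.

**Step ii) Reduction to a standard filter.** Consider a summand $q1_{[t_0-L,t_0+L]}+\psi$ in Definition 2. Subtract from $\psi$ its mean value on $[t_0-L/4,t_0+L/4]$. This constant has modulus at most $2\varepsilon_sq\le q/2$. The summand is thus a non-negative function plus
$$\tfrac q2\,1_{[t_0-L,t_0+L]}+\psi',$$
where $\psi'$ has zero integral, vanishes outside $[t_0-L/4,t_0+L/4]$, and satisfies (2) with $6\varepsilon_s$.

It follows that a non-zero masked function has positive integral. After normalization, it is a convex combination of a probability density and of translated and rescaled copies of filters
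$$g=\tfrac12\,1_{[-1,1]}+\psi,\tag{13}$$
where $\psi/(6\varepsilon_s)$ is as in Step i).

Convolution with a probability density is an average of shifts. For (13), let $\chi=2\cdot1_{[1/4,3/4]}$ and $\xi\in[0,1)$. For $p\in\xi+\mathbb Z$ and $t\in[p,p+1)$, define
$$(B_\xi u)(t)=\tfrac12\big(u(p)+u(p+1)\big)+\chi(t-p)\,(\psi*u)(t).$$
This value depends only on $u$ in the cell $[p,p+1]$. For bounded Borel $u$, we have $g*u=\int_0^1B_\xi u\,d\xi$ pointwise.

**Step iii) Application of Lemma 1.** Consider the piecewise constant functions whose vector of successive values is the image of $(0,1)$ under a history. Let $\mathcal R$ be their uniform closure. By Lemma 1, members of $\mathcal R$ take values in $[0,1]$. The set $\mathcal R$ is invariant under $u\mapsto u\circ\theta$ for non-decreasing $\theta$. We show that it is also invariant under $B_\xi$.

Since $B_\xi$ is bounded in the supremum norm, it suffices to consider one of the piecewise constant functions $u$ that generate $\mathcal R$. Then $B_\xi u$ is piecewise continuous and constant near $\pm\infty$. It can therefore be approximated uniformly by piecewise constant functions whose values are samples $(B_\xi u)(t_i)$ at increasing times. List the successive values of $u$ on each closed cell that is needed for these samples. This is a retiming. We check that the samples in each cell are then produced by a move.

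Take the cell to be $[0,1]$. Let $u_0,\dots,u_l$ be the listed values, with break points $p_1\le\dots\le p_l$, and extend $u$ by constants outside the cell. The samples are $\frac12(u_0+u_l)\mathbf 1+H\Delta u$, where
$$H_{ij}=\chi(t_i)\int_{-\infty}^{t_i-p_j}\psi .$$
The first inequality in (6) follows from (12) and $12\varepsilon_sC_s\le\eta$. For the second, note that
$$(H^\top\Delta F)_j=\int\psi(t)\,\tilde F(p_j+t)\,dt,\qquad\tilde F(t)=\sum_{i:\ t_i\ge t}\chi(t_i)(\Delta F)_i.$$
Here $V(\tilde F)\le2V(F)$, so we can apply (12) to the reflection of $\psi$. Thus $B_\xi\mathcal R\subset\mathcal R$.

Finally, $u_0=\int_0^11_{\{u_0>a\}}\,da$, and each of these indicators lies in $\mathcal R$. If some $g_j$ vanishes, then (4) is trivial. Otherwise, Fubini's theorem shows that $u_N/\prod_j\int g_j$ is a pointwise average of members of $\mathcal R$. This proves (4). ∎

### C. Proof of Theorem 2

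The implications (d)⇒(b)⇒(c) are immediate. For the other two, put $\theta_k(t)=t-\tau_k(t)$, with $\tau_k(t)=\tau_k(0)$ for $t<0$. Define
$$(\mathcal Gy)_l=\sum_kg_{lk}*(y_k\circ\theta_k).$$
Suppose that $\xi$ vanishes for $t\le0$ and solves (1) with an additional bounded forcing term $d(t)$. Then the signals $y_l=c_l^\top\xi$ satisfy $y=v+\mathcal Gy$, where
$$v_l(t)=\int_0^tc_l^\top e^{A(t-t')}d(t')\,dt'\quad(t\ge0),\qquad v_l(t)=0\quad(t<0).$$
This is a Volterra equation with bounded kernels, so
$$y=\sum_{N\ge0}\mathcal G^Nv.\tag{14}$$
Each component of $\mathcal G^Nv$ is a sum, over paths of links, of cascades of the form (3).

*(a)⇒(d).* Let $\bar x=\varphi$ for $t\le0$ and $\bar x(t)=\max(1-t,0)\,\varphi(0)$ for $t\ge0$. Take $\xi=x-\bar x$, and normalize $\sup|\varphi|=1$. Then $d$ is supported in $[0,\tau_{\max}+1]$. It is bounded by a constant that, like all constants below, depends only on the system and on $\tau_{\max}$.

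As $A$ is Hurwitz, each $v_l$ has total variation at most $C$. It is therefore a difference of two non-decreasing functions with values in $[0,C]$. Theorem 1 gives, componentwise,
$$|\mathcal G^Nv(t)|\le C\,\Gamma^N\mathbf 1\le C'\rho_0^N\mathbf 1$$
for some $\rho_0<1$. For small $\lambda>0$, the operator $\mathcal G$ is also bounded in the norm $\sup_te^{\lambda t}|y(t)|$, say by $R$. Hence $|\mathcal G^Nv(t)|\le CR^Ne^{-\lambda t}$.

Choose $a\in(0,1)$ with $\rho_0^{1-a}R^a<1$. Take the corresponding weighted geometric mean of the two bounds and sum (14). This gives $|y(t)|\le Ce^{-a\lambda t}$. Since $A$ is Hurwitz, $\xi$ and $x$ decay exponentially as well.

*(c)⇒(a).* Suppose that $\rho=\rho(\Gamma)\ge1$. Since $\Gamma\ge0$, there is a non-zero $\pi\ge0$ with $\Gamma\pi=\rho\pi$. Take the constant initial function $\bar x=-A^{-1}\sum_k\pi_kb_k$, for which $c_l^\top\bar x=\rho\pi_l$. Then $\xi=x-\bar x$ has the forcing term $d=(\rho-1)\sum_k\pi_kb_k$, so
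$$v_l=(\rho-1)\sum_k\pi_k\,g_{lk}*1_{[0,\infty)}.$$
By Theorem 1, every term of (14) is non-negative. Hence $c_l^\top x(t)\ge\rho\pi_l$ for all $l$ and $t$. The solution does not tend to zero, whichever FIFO delays are used. ∎

### D. Proof of Theorem 3

The proof of (a)⇒(d) in Appendix C uses the masking assumption only to show that $\sup|\mathcal G^Nv|$ decays geometrically. For (5), this decay holds if $\gamma<1$ and all cascades satisfy (4). It also holds, for arbitrary bounded delays, if $\gamma\|g\|_1<1$. This proves the "if" part of (a) and the lower bound in (b). It remains to construct destabilizing delays for $0<\gamma<1$.

A *pass* transforms a finite list of numbers as follows. Form a piecewise constant function $u$ on $\mathbb R$ whose successive values are a retiming of the list. Then sample $\gamma g*u$ at finitely many increasing times.

**Lemma 2.** *If finitely many passes turn $(1,\gamma)$ into a number of modulus greater than $1$, then (5) has an unbounded solution for some continuous periodic FIFO delay. For $\mu>1$, the same holds with a delay of rate at most $\mu$ if the initial list is $(\gamma,\gamma^2,\dots,\gamma,\gamma^2)$, of any length.*

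*Proof.* Let $y=c^\top x$ and $a=y(0)$. We construct $\theta(t)=t-\tau(t)\in[0,t]$ on an interval $[0,P]$, using a large parameter $R$.

First hold $\theta=0$ on $[0,R]$. Then $(y(0),y(R))=a(1,\gamma)+o(1)|x(0)|$ as $R\to\infty$. In the second case, continue by moving $\theta$ back and forth between $0$ and $R$ with slope $\pm(\mu-1)$, resting for time $R$ at each end. The values of $y$ at the ends of these rests approach $a(\gamma,\gamma^2,\dots,\gamma,\gamma^2)$.

In either case, the initial list is now stored in $y$ at increasing past times, none of which precedes the current value of $\theta$. To perform a pass, let $\theta$ jump to the first required time and rest there for time $R$. Then let it jump through the later stored times on the prescribed schedule, until the last sample has been taken. The new list is stored after the old one, so $\theta$ is non-decreasing throughout all passes. Let $P$ be the time of the final sample.

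There are finitely many stages and $A$ is Hurwitz. So all signals are $O(|x(0)|)$ uniformly in $R$, and each pass is realized up to an error $o(1)|x(0)|$. The matrix $X:x(0)\mapsto x(P)$ therefore converges to $x_*c^\top$ for some $x_*$ with $|c^\top x_*|>1$. Fix $R$ with $\rho(X)>1$.

Replace each jump of $\theta$ by a steep ramp just after the jump, and add a steep final ramp to $\theta(P)=P$. This changes $X$ arbitrarily little. The resulting delay is continuous, has the required rate, and vanishes at $0$ and $P$. For its periodic extension, $x(jP)=X^jx(0)$. ∎

*The "only if" part of (a).* Suppose that some cascade takes a value outside $[0,1]$. By averaging, we may assume that $u_0\circ\theta_1$ jumps once from $0$ to $1$. Each $u_j$ with $j\ge1$ is continuous and has limits at $\pm\infty$. We can therefore make $\theta_2,\dots,\theta_N$ finite-valued, in this order, while changing $u_N$ arbitrarily little. Altering them far to the left and right, in the same order, makes the limits of $u_N$ arbitrarily close to $0$ and $1$. This also changes the offending value arbitrarily little.

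We obtain $N$ passes that map $(0,1)$ to $\gamma^N(z_1,z_2)$, where $z_2-z_1>1$ does not depend on $\gamma$. They map $(1,1)$ to $\gamma^N(1,1)$. So they multiply the difference of any pair by $\gamma^N(z_2-z_1)$, which exceeds $1$ for $\gamma$ close to $1$. Iterating on $(1,\gamma)$ and applying Lemma 2 gives $\gamma^\star(1)<1$.

*The upper bound in (b).* If $\|g\|_1=1$, there is nothing to prove. Otherwise let $1/\|g\|_1<\gamma<1$. Choose a piecewise constant function $\sigma$ with values $\pm1$ such that
$$\lambda=\gamma\int g(t)\,\sigma(-t)\,dt>1.$$
From a sufficiently long list that alternates between $p+q$ and $p-q$, we can form an input containing long stretches of $p+q\sigma$ and $p-q\sigma$ in turn. One pass then yields a list of any prescribed length that is arbitrarily close to the list alternating between $\gamma p+\lambda q$ and $\gamma p-\lambda q$. Every pass has norm at most $\gamma\|g\|_1$, so these errors remain arbitrarily small over any fixed number of passes.

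The second initial list in Lemma 2 has $|q|=\gamma(1-\gamma)/2>0$. Choose $j$ with $\lambda^j|q|>1$, and take this list long enough for $j$ passes. The final list contains an entry of modulus greater than $1$. By Lemma 2, $\gamma^\star(\mu)\le\gamma$. Letting $\gamma$ decrease to $1/\|g\|_1$ completes the proof. ∎
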